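\documentclass[12pt,a4paper]{article}
\usepackage[top=25mm, bottom=25mm, left=15mm, right=15mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\title{The worst-case real log canonical threshold of Non-negative Matrix Factorization and its jump at a Sperner number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\lHW}{\lambda_{\mathrm{HW}}}
\newcommand{\lHME}{\lambda_{\mathrm{HME}}}
\newcommand{\lMF}{\lambda_{\mathrm{MF}}}

\begin{document}
\maketitle

\begin{abstract}
The real log canonical threshold (RLCT) $\lambda$ determines the leading terms of the Bayesian generalization error and free energy of non-negative matrix factorization (NMF).
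Let the true matrix be $M\times N$ with $M\geq N$ and non-negative rank $d\geq3$, and let the model have inner dimension $H$.
Hayashi, Maeda and Esaki proved $2\lambda\leq (H-d)N+d(M+N-d)$ when the true \emph{factors} are strictly positive.
We prove that this bound extends to all strictly positive true \emph{matrices} if and only if
\[
H\geq H_*=\binom{d}{\lceil d/2\rceil}+\lceil d/2\rceil-1 .
\]
When $N$ and $M-N$ exceed explicit functions of $d$, we determine the largest RLCT of such a matrix for every $H$.
For $H<H_*$ it is $\{(H-d)N+d(M+N-1)\}/2$, the original bound of Hayashi and Watanabe.
For $H\geq H_*$ it is the RLCT of reduced-rank regression.
One explicit matrix of rank $d$ is extremal for all $H$.
The same $H_*$ decides whether the free energy bound of Hayashi, Maeda and Esaki holds uniformly under their own hypothesis.
\end{abstract}

\section{Introduction}\label{sec_intro}

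Non-negative matrix factorization (NMF) writes an $M\times N$ matrix as a product $UV$ of two matrices without negative entries~\cite{Paatero,Lee}.
The least possible inner dimension is the non-negative rank~\cite{Cohen}.
Zeros in the factors are central to the method.
They make the components interpretable, and a factorization with two or more components cannot be unique up to scaling and permutation without them.
The product of two sparse factors may nevertheless have only positive entries.

As a statistical model~\cite{Cemgil}, NMF is singular.
Its Bayesian asymptotics are therefore described by the real log canonical threshold (RLCT) $\lambda$, which replaces half the number of parameters~\cite{WatanabeE,WatanabeM}.
Let $M\geq N$, let $H$ be the inner dimension of the model, and let $d$ be the non-negative rank of the true matrix (written $H_0$ in earlier work).
Hayashi and Watanabe~\cite{HW1} proved $\lambda\leq\lHW$ and asked how tight this is.
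After a first improvement in~\cite{HW2}, Hayashi, Maeda and Esaki~\cite{HME} reached $\lambda\leq\lHME$.
Here
\begin{align}
\lHW=\frac{(H-d)N+d(M+N-1)}{2},\qquad
\lHME=\frac{(H-d)N+d(M+N-d)}{2}.
\end{align}
All three papers assume that the true factors have no zero entries.
If the true matrix itself is positive, one may hope that this assumption is a convenience, or at least that a few redundant components make it unnecessary.

In this study, we show that exponentially many components are needed, and we find their exact number.
Until $H$ reaches $\binom{d}{\lceil d/2\rceil}+\lceil d/2\rceil-1$, the bound $\lHW$ cannot be improved at all for positive matrices.
From that point on, $\lHME$ is a valid bound for every positive matrix.

Section~\ref{sec_frame} recalls the Bayesian quantities involved.
The results are stated in Section~\ref{sec_main} and proved in Section~\ref{sec_proof}.
Section~\ref{sec_discuss} examines their sharpness and their hypotheses, and Section~\ref{sec_conc} lists what remains open.

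\section{Bayesian inference framework}\label{sec_frame}

Let $\psi(x|W)$ be the density of an $M\times N$ matrix with independent normal entries of variance one and mean $W$.
We observe independent samples $X_1,\ldots,X_n$ from $\psi(x|W_0)$ and fit the model $\psi(x|UV)$ with a prior $\varphi(U,V)$.
Let $\psi^*$ be the posterior mean of the model density.
The free energy, the empirical entropy and the generalization error are
\begin{align}
F_n&=-\log\iint\prod_{i=1}^n\psi(X_i|UV)\,\varphi(U,V)\,dUdV,\qquad
S_n=-\frac1n\sum_{i=1}^n\log\psi(X_i|W_0),\\
G_n&=\int\psi(x|W_0)\log\frac{\psi(x|W_0)}{\psi^*(x)}\,dx .
\end{align}
Singular learning theory~\cite{WatanabeE,WatanabeM} gives, for each fixed realizable $W_0$,
\begin{align}
F_n=nS_n+\lambda\log n+O_p(\log\log n),\qquad
\E[G_n]=\frac{\lambda}{n}+o\left(\frac1n\right).\label{eq_asymp}
\end{align}
We also use the redundancy $\mathcal R_n(W_0)=\E[F_n-nS_n]$, which satisfies $\mathcal R_{n+1}-\mathcal R_n=\E[G_n]$.

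\section{Main Theorem}\label{sec_main}

A vector or matrix is called \emph{positive} if all of its entries are positive, and a factorization is called positive if both factors are.
We work under the following conventions.
\begin{itemize}
\item (A1) $M\geq N$ and $H\geq d\geq3$. The case $M<N$ follows by transposition.
\item (A2) The parameter set is $\Theta=[0,2]^{M\times H}\times[0,2]^{H\times N}$. Any other interval $[0,R]$ reduces to $[0,2]$ by scaling.
\item (A3) The prior is smooth and positive on $\Theta$.
\end{itemize}
Let $\mathcal W_d$ be the set of $M\times N$ matrices of non-negative rank $d$ with entries in $(0,4)$.
In any non-negative factorization of such a matrix, each component can be rescaled so that its two vectors have entries less than $2$.
Let $\mathcal W_d^\circ\subset\mathcal W_d$ consist of the matrices that have a positive factorization of inner dimension $d$.
This subset is the class treated in~\cite{HME}.

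\begin{defi}[RLCT of NMF~\cite{HW1}]
Put $\Phi(U,V)=\lVert UV-W_0\rVert^2$, with the Frobenius norm.
The RLCT $\lambda=\lambda(W_0)$ is the negative of the largest pole of the meromorphic continuation of $\iint_\Theta\Phi^z\varphi\,dUdV$.
\end{defi}

We use the equivalent description by volume~\cite[Chapter 7]{WatanabeE}. If $m$ is the order of that pole, then
\begin{align}
v(\eps):=\vol\{(U,V)\in\Theta:\lVert UV-W_0\rVert\leq\eps\}\asymp\eps^{2\lambda}\left(\log\frac1\eps\right)^{m-1}\qquad(\eps\to0).\label{eq_vol}
\end{align}
The RLCT of reduced-rank regression with true rank $r$ is (see Theorem~\ref{thm_AW})
\begin{align}
\lMF(M,N,H,r)=\frac12\min_{r\leq\beta\leq\min\{H,N\}}f_r(\beta),\qquad
f_r(\beta)=\beta M+(H+r-\beta)(N-\beta),\label{eq_MF}
\end{align}
where $\beta$ is an integer.
Finally, put
\begin{align}
k=\left\lceil\frac d2\right\rceil,\qquad H_*=\binom dk+k-1,\qquad N_*=k\binom dk .
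\end{align}
For $d=3,4,5,6,7,8$ we have $H_*=4,7,12,22,38,73$.

\begin{thm}[Main Theorem]\label{thm_main}\leavevmode
\begin{enumerate}
\item Every $W_0\in\mathcal W_d$ satisfies $\lambda\leq\lHW$.
\item If $H\geq H_*$, every $W_0\in\mathcal W_d$ satisfies $\lambda\leq\lHME-d(H-d)/2$.
If in addition $M-N\geq H_*$, then $\lambda\leq\lMF(M,N,H,d)$.
\item Suppose that
\begin{align}
N\geq N_*,\qquad M-N\geq2d^2H_*^2.\label{eq_shape}
\end{align}
Then there is an explicit $W_*\in\mathcal W_d$ of rank $d$, independent of $H$, such that
\begin{align}
\max_{W_0\in\mathcal W_d}\lambda(W_0)=\lambda(W_*)=
\begin{cases}
\lHW & (d\leq H<H_*),\\
\lMF(M,N,H,d) & (H\geq H_*).
\end{cases}\label{eq_main}
\end{align}
\end{enumerate}
In particular, $\lambda\leq\lHME$ holds on $\mathcal W_d$ for all $M$ and $N$ if and only if $H\geq H_*$.
\end{thm}

Part 1 is the bound of~\cite{HW1}, whose argument adapts easily to factors with zeros.
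Parts 2 and 3 are the new statements.
They have two consequences for Bayesian inference.

\begin{cor}[Generalization error and free energy]\label{cor_gen}
Assume Eq.~\eqref{eq_shape}.
The largest value of $\lim_n n\E[G_n]$ over $W_0\in\mathcal W_d$ is given by Eq.~\eqref{eq_main}, and so is the largest coefficient of $\log n$ in $F_n$.
If $N<d(H_*-1)$, for example if $N=N_*$, this value strictly decreases when $H$ increases from $H_*-1$ to $H_*$.
\end{cor}

The second consequence involves only matrices that satisfy the hypothesis of~\cite{HME}.
Each of them has $\lambda\leq\lHME$, and the question is whether the resulting estimate is uniform.

\begin{cor}[Uniformity]\label{cor_unif}
Assume Eq.~\eqref{eq_shape}, put $\eta=1/(128d^2)$, and let $\mathcal D$ be the set of matrices in $\mathcal W_d^\circ$ with entries in $[\eta^2,3]$.
If $H<H_*$, then
\begin{align}
\sup_{W_0\in\mathcal D}\mathcal R_n(W_0)=\lHW\log n+O(1),\qquad
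\limsup_{n\to\infty}\sup_{W_0\in\mathcal D}n\E[G_n]\geq\lHW .
\end{align}
If $H\geq H_*$, then $\sup_{W_0\in\mathcal D}\mathcal R_n(W_0)\leq\lHME\log n+O(1)$.
\end{cor}

We now compare these statements with earlier work.
First, without sign constraints the RLCT is known globally~\cite{AW} and at every factorization; see~\cite[Section 4]{HME} and Treisman~\cite{Treisman}.
These local results apply to NMF at positive factorizations.
At factorizations with zeros they give only the lower bound $\lMF$, and we know of no earlier lower bound exceeding $\lHME$ for a positive matrix.

Second, the geometry that we use has several sources.
Factorizations in which one factor has the rank of the product correspond to nested polytopes~\cite{GG}.
Positive matrices whose factorizations are rigid were studied for $H=d$ in~\cite{KRS,KK}.
We need a quantitative form of rigidity that survives exponentially many extra components.
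Hrube\v{s}~\cite{Hrubes} studied the non-negative rank of a positive matrix after a small constant is subtracted from every entry, which governs the existence of positive factorizations.
By counting arguments, this quantity can be exponential in the non-negative rank~\cite{Hrubes,HT}.
Step 2 in the proof of Lemma~\ref{lem_rigid} refines the observation that a half-space containing all odd vertices of a cube excludes at most one even vertex (\cite{Jeroslow}, \cite[Proposition 4]{HT}).
These works do not concern the RLCT, and to our knowledge the exact number $H_*$ is new.

\section{Proof of the Main Theorem}\label{sec_proof}

We begin with the known result for unconstrained factors.

\begin{thm}[Aoyagi and Watanabe~\cite{AW}]\label{thm_AW}
Let $\rank W_0=r\leq H$.
The RLCT of $\Phi$ on a sufficiently large cube centered at the origin of $\R^{M\times H}\times\R^{H\times N}$ is $\lMF(M,N,H,r)$.
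\end{thm}

Minimizing the quadratic in Eq.~\eqref{eq_MF} gives the usual formula by cases.
Since such a cube contains $\Theta$, Eq.~\eqref{eq_vol} gives $\lambda(W_0)\geq\lMF(M,N,H,r)$.

We use the following notation.
Elements of $\R^d$ are row vectors, $e_1,\ldots,e_d$ is the standard basis, and $[d]=\{1,\ldots,d\}$.
The indicator vector of $T\subset[d]$ is $\one_T$, and $\one=\one_{[d]}$.
An all-ones matrix of any size is denoted by $J$.
For $g\in\R^d$ put
\begin{align}
|g|=\sum_j|g(j)|,\qquad |g|_T=\sum_{j\notin T}|g(j)|,\qquad \nu(g)=\max\{0,-g(1),\ldots,-g(d)\}.
\end{align}
The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\eps,\delta,\theta$ or $n$.

The extremal matrix is built from $\eta=1/(128d^2)$ and the two families
\begin{align}
P&=\{p_{T,a}=e_a+\eta\one_T:\ a\in T\subset[d],\ \#T=k\},\\
Q&=\{q_{S,b}=e_b+\eta\one_S:\ b\in S\subset[d],\ \#S=d-k+1\}.
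\end{align}
Each family has $N_*$ members and spans $\R^d$.
Put $s=dH_*$ and $M'=M-2sN_*$.
Since $N_*\leq(d-1)H_*$, Eq.~\eqref{eq_shape} implies
\begin{align}
M'\geq N+s+H_*\geq N_*.\label{eq_Mprime}
\end{align}
Hence there is an $M\times d$ matrix $U_*$ whose rows belong to $P$, with each member occurring at least $2s+1$ times.
Let $V_*$ be a $d\times N$ matrix whose columns are transposes of members of $Q$, with each member occurring at least once.
Define
\begin{align}
W_*=U_*V_*.
\end{align}
A $k$-subset and a $(d-k+1)$-subset of $[d]$ always intersect, so the entries of $W_*$ lie in $[\eta^2,2]$.
Its rank and its non-negative rank are both $d$.

The proof consists of six lemmas.
The first four bound $\lambda$ from above, and the last two bound $\lambda(W_*)$ from below.

\begin{lem}\label{lem_HW}
For $0<\kappa<4$ there is $c>0$ such that $v(\eps)\geq c\eps^{2\lHW}$ for all $0<\eps\leq1$ and all $W_0\in\mathcal W_d$ with entries at most $\kappa$.
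\end{lem}

\begin{lem}\label{lem_int}
Let $W_0\in\mathcal W_d$ have a positive factorization $AB$ of inner dimension $H'\leq H$.
Put $r=\rank W_0$ and $b=\rank B$.
Then $2\lambda\leq f_r(\beta)$ for every integer $\beta$ with $b\leq\beta\leq\min\{b+H-H',N\}$.
\end{lem}

\begin{lem}\label{lem_chain}
The non-empty subsets of $[d]$ can be partitioned into $\binom dk$ chains under inclusion, among which are chains $\mathcal C_k,\ldots,\mathcal C_d$ such that every member of $\mathcal C_i$ has largest element $i$.
\end{lem}

\begin{lem}\label{lem_pos}
Let $U_0,V_0$ be non-negative matrices of inner dimension $d$ whose product is positive.
Then there are $G\in\R^{H_*\times d}$ of rank $d$ and $A\in\R^{M\times H_*}$ such that $U_0=AG$ and both $A$ and $GV_0$ are positive.
\end{lem}

For $G\in\R^{H\times d}$ and $p\in P$, put
\begin{align}
\mathcal U_p(G,\eps)=\{u\in[0,2]^H:|uG-p|\leq\eps\}.
\end{align}
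For each injection $\iota:[d]\to[H]$, the matrices that vanish outside the positions $(\iota(a),a)$ form a subspace of $\R^{H\times d}$ of codimension $d(H-1)$.
Let $\rho(G)$ be the distance from $G$ to the union of these subspaces.

\begin{lem}[Rigidity]\label{lem_rigid}
Let $H<H_*$, $\lVert G\rVert\leq L$, $0<\eps\leq\delta$ and $0<\theta\leq1$.
Suppose that every entry of $GV_*$ is at least $-\delta$, and that $\vol\mathcal U_p(G,\eps)\geq\theta\eps^d$ for every $p\in P$.
Then $\rho(G)\leq C\delta/\theta^2$, where $C$ depends only on $d$, $H$ and $L$.
\end{lem}

\begin{lem}\label{lem_upper}
Assume Eq.~\eqref{eq_shape} and $H<H_*$.
For $W_0=W_*$ we have $v(\eps)\leq C\eps^{2\lHW}$.
\end{lem}

The lemmas fit together as follows.
\[
\left.
\begin{array}{r}
\text{Lemma~\ref{lem_HW}}\ \longrightarrow\ \text{Part 1}\\[2pt]
(\text{Lemma~\ref{lem_chain}}\to\text{Lemma~\ref{lem_pos}})\text{ and Lemma~\ref{lem_int}}\ \longrightarrow\ \text{Part 2}\\[2pt]
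\text{Lemma~\ref{lem_rigid}}\ \longrightarrow\ \text{Lemma~\ref{lem_upper}}\\[2pt]
\text{Theorem~\ref{thm_AW}}
\end{array}
\right\}\longrightarrow\ \text{Part 3}.
\]
Lemmas~\ref{lem_HW} and~\ref{lem_int} are variants of results in~\cite{HW1} and~\cite{HME,Treisman}, respectively. We include their short proofs.

\begin{proof}[{\bf Proof of Lemma~\ref{lem_HW}}]
Write $W_0=\sum_{h=1}^du_h^0(v_h^0)^\top$ with non-negative columns $u_h^0,v_h^0$, scaled so that the largest entry of $u_h^0$ is $\sqrt\kappa$.
The entries of $v_h^0$ are then at most $\sqrt\kappa$.
For $h\leq d$, let the $h$-th component of the model be
\[
(\alpha_hu_h^0+x_h,\ \alpha_h^{-1}v_h^0+y_h),\qquad \alpha_h\in[1,1+c],\quad x_h\in[0,c\eps]^M,\quad y_h\in[0,c\eps]^N,
\]
where $x_h$ vanishes at one fixed position at which $u_h^0$ equals $\sqrt\kappa$.
These pairs fill a set of volume $\sqrt\kappa\,c\,(c\eps)^{M+N-1}$.
For $h>d$, let the component range over $[0,2]^M\times[0,c\eps]^N$.
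If $c$ is small in terms of $\kappa,M,N,H$, all these parameters lie in $\Theta$ and satisfy $\lVert UV-W_0\rVert\leq\eps$.
The total exponent of $\eps$ is $d(M+N-1)+(H-d)N=2\lHW$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_int}}]
Rescale the components so that $A$ and $B$ have entries less than $2$.
Let $\Sigma$ be a non-negative $H\times H'$ matrix with orthonormal columns and exactly one non-zero entry in each row.
Then $(A\Sigma^\top,\Sigma B)$ is a zero of $\Phi$ in the interior of $\Theta$.

Choose orthonormal coordinates of $\R^N$ in which the last $N-b$ columns of $B$ vanish.
Write $V=[V_1\ V_2]$ and $W_0=[W_1\ O]$, with $\beta$ columns in the first blocks.
Replace the $\beta-b$ zero columns in the first block of $\Sigma B$ by short, linearly independent vectors of $\operatorname{Ker}\Sigma^\top$, a space of dimension $H-H'$.
This gives an interior zero of $\Phi$ with $\rank V_1=\beta$ and $V_2=O$.
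Near this point, the conditions
\[
UV_1=W_1,\qquad \operatorname{Im}V_2\subset V_1(\operatorname{Ker}W_1)
\]
define a submanifold of codimension $\beta M+(H-(\beta-r))(N-\beta)=f_r(\beta)$, on which $UV=W_0$.
A tube of radius $c\eps$ around a compact piece of it gives $v(\eps)\geq c\eps^{f_r(\beta)}$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_chain}}]
We use the bracketing construction of Greene and Kleitman~\cite{GK}.
Encode a set by a word of length $d$, with an opening bracket at its elements and a closing bracket elsewhere, and match brackets in the usual way.
Among the unmatched brackets, all closing ones precede all opening ones.
Hence the sets with a given collection of $j$ matched pairs form a chain with sizes $j,j+1,\ldots,d-j$.
Each chain contains exactly one $k$-set, so there are $\binom dk$ chains.

The chain without matched pairs is $\emptyset\subset\{d\}\subset\{d-1,d\}\subset\cdots$.
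Removing $\emptyset$ gives $\mathcal C_d$.
For $k\leq i<d$, fill the last $2(d-k)$ positions with $i-k$ copies of ``()'', then $d-i$ opening brackets, then $d-i$ closing brackets.
All these brackets are matched, and the last opening one is at position $i$.
At most the first position remains, and it is unmatched.
This collection of matched pairs defines $\mathcal C_i$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_pos}}]
For each chain $\mathcal C$ of Lemma~\ref{lem_chain}, let $T_{\mathcal C}$ be its smallest member that is the support of a row of $U_0$.
If there is none, put $T_{\mathcal C}=[d]$.
Since $U_0V_0$ is positive, so is $\one_{T_{\mathcal C}}V_0$.
Fix $\tau>0$ so small that
\[
z_{\mathcal C}=\one_{T_{\mathcal C}}-\tau\one_{[d]\setminus T_{\mathcal C}}
\]
has $z_{\mathcal C}V_0$ positive for every $\mathcal C$.
Put $y_i=\one$ for $i<k$ and $y_i=z_{\mathcal C_i}$ for $i\geq k$.
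For small $\sigma>0$, let $\Gamma=I+O(\sigma)$ be the $d\times d$ matrix with rows
\[
e_i+\sigma^{d+1-i}y_i\qquad(i=1,\ldots,d).
\]
Let $G$ consist of the rows of $\Gamma$ and the rows $z_{\mathcal C}$ for $\mathcal C\notin\{\mathcal C_k,\ldots,\mathcal C_d\}$.
It has $d+\binom dk-(d-k+1)=H_*$ rows and rank $d$, and $GV_0$ is positive.

Let $u$ be a row of $U_0$. Its support $S$ is non-empty, so it lies in a chain $\mathcal C$, and $T_{\mathcal C}\subset S$.
If $z_{\mathcal C}$ is one of the rows added to $\Gamma$, fix $\alpha>0$ such that $u-\alpha z_{\mathcal C}$ is positive.
Then $(u-\alpha z_{\mathcal C})\Gamma^{-1}$ is positive for small $\sigma$.
If instead $\mathcal C=\mathcal C_i$, then $\max S=i$, and therefore
\[
u\Gamma^{-1}=u-u(\Gamma-I)\Gamma^{-1}=u-\sigma^{d+1-i}\{u(i)y_i+O(\sigma)\}.
\]
This vector is positive for small $\sigma$, because $u$ is positive on $S$ and $y_i$ equals $-\tau$ outside $S$.

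In both cases, $u$ is a non-negative combination of the rows of $G$ with positive coefficients on the rows of $\Gamma$.
Those rows form a basis, so we can increase the remaining coefficients slightly and compensate on them.
This gives the positive row of $A$ corresponding to $u$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_rigid}}]
Since $\rho(G)\leq L$, we may assume that $\delta/\theta^2$ is smaller than any prescribed constant.
Let $g_h$ be the $h$-th row of $G$ plus $\delta\one$, and put $\gamma=3Hd\delta\leq\eta$.
Then
\begin{align}
\langle g_h,q\rangle\geq0\quad(q\in Q),\qquad
\Big|\sum_hu_hg_h-p\Big|\leq\gamma\quad(u\in\mathcal U_p),\label{eq_shift}
\end{align}
and every $\mathcal U_p=\mathcal U_p(G,\eps)$ is non-empty.
Below, $T$, $T'$ and $T_0$ denote $k$-subsets of $[d]$. Note that $2\leq k\leq d-1$.
For each $h$, choose a $k$-set $\Lambda_h$ that carries the $k$ largest coordinates of $g_h$, and call it the \emph{label} of $h$.

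\medskip\noindent\textbf{Step 1: Basic inequalities.}
Suppose $\nu(g_h)>0$, and let $x$ be the $k$-th largest coordinate of $g_h$.
Let $S$ carry the $d-k+1$ smallest coordinates, and let $b\in S$ carry the smallest one.
Then $0\leq\langle g_h,q_{S,b}\rangle\leq-\nu(g_h)+\eta(d-k+1)x$.
Thus every coordinate of $g_h$ in $\Lambda_h$ is at least $\nu(g_h)/(\eta d)$, and the negative coordinates lie outside $\Lambda_h$.
Consequently, for every $h$,
\begin{align}
\nu(g_h)\leq\eta d\,|g_h|,\qquad
\nu(g_h)\leq\eta d\,|g_h|_T\ \ (T\neq\Lambda_h),\qquad
\nu(g_h)\leq|g_h|_T\ \ (\text{all }T).\label{eq_nu}
\end{align}

Let $p=p_{T,a}$ and $u\in\mathcal U_p$, and call $u_h|g_h|$ the \emph{weight} of $h$.
For $X\subset[d]$ we have $|g|_X\leq\sum_{j\notin X}g(j)+2d\nu(g)$.
With Eq.~\eqref{eq_shift} this gives
\begin{align}
\sum_hu_h|g_h|_X\leq|p|_X+\gamma+2d\sum_hu_h\nu(g_h).\label{eq_X}
\end{align}
We apply this three times, using Eq.~\eqref{eq_nu} and $2\eta d^2=1/64$.

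For $X=\emptyset$, the total weight $w$ satisfies $w\leq1+\eta d+w/64$.
Also $w\geq|p|-\gamma\geq1$.
Hence $1\leq w\leq2$.

For $X=\{a\}$, we get $\sum_hu_h|g_h|_{\{a\}}\leq\eta d+2/64\leq1/16$.
Say that $h$ is \emph{near} $a$ if $g_h\neq0$ and $|g_h|_{\{a\}}\leq|g_h|/4$.
The other indices have total weight at most $1/4$, so
\begin{align}
\text{the indices near $a$ have total weight at least $3/4$.}\label{eq_near}
\end{align}
If $h$ is near $a$, then $g_h(a)\geq3|g_h|/4$, the sign being fixed by Eq.~\eqref{eq_nu}.
In particular $a\in\Lambda_h$, and $h$ is near no other element.

For $X=T$, we have $|p|_T=0$. Absorbing the terms with $\Lambda_h\neq T$ into the left-hand side gives
\begin{align}
\sum_hu_h|g_h|_T\leq2\gamma+4d\sum_{h:\Lambda_h=T}u_h\nu(g_h).\label{eq_face}
\end{align}

\medskip\noindent\textbf{Step 2: Some label carries almost no negative part.}
Let $\nu_T$ be the maximum of $\nu(g_h)/|g_h|$, and $\mu_T$ the maximum of $\nu(g_h)$, over the non-zero $g_h$ with label $T$.
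An empty maximum is $0$.
Suppose that $\nu_T>\gamma$ for every $T$.
Choose an index $h_T$ attaining each $\nu_T$; these indices are distinct.
Fix $T$ with $\nu_T$ minimal, and take $a\in T$ and $u\in\mathcal U_{p_{T,a}}$.
The right-hand side of Eq.~\eqref{eq_face} is at most $10d\nu_T$.
For $T'\neq T$, Eq.~\eqref{eq_nu} gives
\[
|g_{h_{T'}}|_T\geq\frac{\nu_T}{\eta d}\,|g_{h_{T'}}| .
\]
Thus the $\binom dk-1$ indices $h_{T'}$ with $T'\neq T$ have total weight at most $10\eta d^2<3/4$.
By Eq.~\eqref{eq_near}, some other index is near $a$.
This holds for each of the $k$ elements $a\in T$, so $H\geq\binom dk-1+k=H_*$, a contradiction.
Therefore there is $T_0$ with $\nu_{T_0}\leq\gamma$, and hence
\begin{align}
\mu_{T_0}\leq C\delta.\label{eq_T0}
\end{align}

\medskip\noindent\textbf{Step 3: Use of the volume hypothesis.}
For each pair $a\in T$, fix $u\in\mathcal U_{p_{T,a}}$ and an index $h=h(T,a)$ near $a$ of weight at least $3/(4H)$.
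Since $u_h$ and $|g_h|$ are bounded above, both are at least $c$.
By Eq.~\eqref{eq_face},
\begin{align}
g_{h(T,a)}(a)\geq c,\qquad |g_{h(T,a)}|_T\leq C(\delta+\mu_T).\label{eq_anchor}
\end{align}
Put $\iota(a)=h(T_0,a)$ for $a\in T_0$. For $a\notin T_0$, put $\iota(a)=h(T,a)$ with an arbitrary $T\ni a$.
The map $\iota$ is injective.
The matrix with rows $g_{\iota(1)},\ldots,g_{\iota(d)}$ has diagonal entries at least $c$, and in each row the absolute values of the other entries sum to at most a third of the diagonal one.
Its determinant is therefore at least $c$.
Since $\delta$ is small, the same holds for the corresponding rows of $G$.

It follows that, when the coordinates outside $\iota([d])$ are fixed, the section of $\mathcal U_p$ has volume at most $C\eps^d$.
So for $h\notin\iota([d])$, the part of $\mathcal U_p$ on which $u_h\leq\tau$ has volume at most $C\tau\eps^d$.
By hypothesis, each $\mathcal U_p$ then contains a point with $u_h\geq c\theta$.
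Eq.~\eqref{eq_face} yields
\begin{align}
|g_h|_T\leq C(\delta+\mu_T)/\theta\qquad\text{for all $T$ and all $h\notin\iota([d])$}.\label{eq_free}
\end{align}

\medskip\noindent\textbf{Step 4: Propagation from $T_0$ to every label.}
By Eqs.~\eqref{eq_nu} and \eqref{eq_T0}--\eqref{eq_free},
\begin{align}
\nu(g_h)\leq|g_h|_{T_0}\leq C\delta/\theta\qquad\text{for all }h\notin\iota([d]\setminus T_0).\label{eq_most}
\end{align}
Fix $a\notin T_0$.
For any $T\ni a$ we have $|g_{h(T,a)}|_{T_0}\geq c$, so $h(T,a)\in\iota([d]\setminus T_0)$ by Eq.~\eqref{eq_most}.
This index is near $a$, and hence $h(T,a)=\iota(a)$.

There are $k\geq2$ sets $T$ with $a\in T\subset T_0\cup\{a\}$.
Choose one that differs from $\Lambda_{\iota(a)}$.
It also differs from $\Lambda_{\iota(a')}$ for every other $a'\notin T_0$, because that label contains $a'$.
Thus Eq.~\eqref{eq_most} gives $\mu_T\leq C\delta/\theta$, and Eq.~\eqref{eq_anchor} gives
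$\nu(g_{\iota(a)})\leq|g_{\iota(a)}|_T\leq C\delta/\theta$.

We have now bounded $\nu(g_h)$ for every $h$, so $\mu_T\leq C\delta/\theta$ for every $T$.
Each coordinate lies outside some $T$.
Hence Eq.~\eqref{eq_free} gives $|g_h|\leq C\delta/\theta^2$ for all $h\notin\iota([d])$.
By the first inequality of Eq.~\eqref{eq_anchor}, this forces $h(T,a)=\iota(a)$ for all pairs $a\in T$.
For $j\neq a$, choose $T$ with $a\in T$ and $j\notin T$.
The second inequality of Eq.~\eqref{eq_anchor} then gives $|g_{\iota(a)}(j)|\leq C\delta/\theta$.
So all entries of $G$ outside the positions $(\iota(a),a)$ are at most $C\delta/\theta^2$ in absolute value.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_upper}}]
It suffices to treat small $\eps$.
Let the rows of $E\in\R^{(N-d)\times N}$ be an orthonormal basis of the orthogonal complement of the row space of $V_*$.
Use the linear coordinates
\[
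V=GV_*+YE,\qquad G\in\R^{H\times d},\quad Y\in\R^{H\times(N-d)}.
\]
On $\Theta$ the matrix $G$ is bounded, and every entry of $GV_*$ is at least $-\lVert Y\rVert$.
The two terms of $UV-W_*=(UG-U_*)V_*+UYE$ are orthogonal.
Hence $v(c\eps)$ is at most the volume of the set of $(U,V)\in\Theta$ such that $\lVert UY\rVert\leq\eps$ and each row $x$ of $UG-U_*$ has $|x|\leq\eps$.

Set aside $2s$ rows of $U_*$ equal to $p$ for each $p\in P$, and let $U''$ be the corresponding rows of $U$.
Let $U_*'$ and $U'$ consist of the other $M'$ rows of $U_*$ and $U$.
The matrix $U_*'$ has rank $d$, and $\lVert U'G-U_*'\rVert\leq C\eps$.
Since $U'$ is bounded, the least singular value of $G$ is at least $c$.
In particular, $\vol\mathcal U_p(G,\eps)\leq C\eps^d$ for all $p$.

Put $D=D(U')=\det(U'^\top U')^{1/2}$.
It is bounded, and it is positive almost everywhere because $M'\geq H$.
The least singular value of $U'$ is at least $cD$.
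So $\lVert U'Y\rVert\leq\eps$ implies $\lVert Y\rVert\leq\delta:=C\eps/D$, where we take $C$ large enough that $\delta\geq\eps$.
We integrate in the order $U''$, $Y$, $U'$, $G$.

\medskip\noindent\textbf{Integration over $U''$.}
Put $\theta=\min\{1,\eps^{-d}\min_p\vol\mathcal U_p(G,\eps)\}$.
Lemma~\ref{lem_rigid} gives
\[
\theta^2\leq CD^{-1}\min\{1,\eps/\rho(G)\},
\]
which is also true if $\theta=0$.
The admissible $U''$ therefore have volume at most
\[
\prod_{p\in P}\big(\vol\mathcal U_p(G,\eps)\big)^{2s}\leq C\eps^{(M-M')d}\,\theta^{2s}\leq C\eps^{(M-M')d}D^{-s}\min\{1,\eps/\rho(G)\}^s .
\]

\noindent\textbf{Integration over $Y$.}
The ellipsoid $\lVert U'Y\rVert\leq\eps$ has volume $C\eps^{H(N-d)}D^{-(N-d)}$.

\medskip\noindent\textbf{Integration over $U'$.}
Put $\omega=N-d+s$. We claim that, uniformly in $G$,
\begin{align}
\int_{U'\in[0,2]^{M'\times H},\ \lVert U'G-U_*'\rVert\leq C\eps}D(U')^{-\omega}\,dU'\leq C\eps^{M'd}.\label{eq_gram}
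\end{align}
Complete $G$ to a square matrix $\widetilde G$ by appending an orthonormal basis of the orthogonal complement of its column space.
Both $\widetilde G$ and its inverse are bounded.
So the substitution $Z=U'\widetilde G$ changes the measure and $D$ only by bounded factors.
The first $d$ columns of $Z$ range over a set of volume at most $C\eps^{M'd}$ around $U_*'$, on which their Gram determinant is at least $c$.
Writing $z_j$ for the columns of $Z$, we obtain
\[
D(Z)\geq c\prod_{j=d+1}^H\operatorname{dist}\big(z_j,\operatorname{span}(z_1,\ldots,z_{j-1})\big).
\]
Each span has codimension at least $M'-H+1$, which exceeds $\omega$ by Eq.~\eqref{eq_Mprime}.
The integrals over the bounded variables $z_H,\ldots,z_{d+1}$, taken in this order, are thus each at most $C$.
This proves Eq.~\eqref{eq_gram}.

\medskip\noindent\textbf{Integration over $G$.}
The function $\rho$ is the distance to finitely many subspaces of codimension $d(H-1)<s$.
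Hence the integral of $\min\{1,\eps/\rho(G)\}^s$ over a bounded set is at most $C\eps^{d(H-1)}$.

\medskip
The four exponents add up to $Md+H(N-d)+d(H-1)=2\lHW$.
\end{proof}

We can now assemble the Main Theorem.

\begin{proof}[{\bf Proof of the Main Theorem}]
Part 1 follows from Lemma~\ref{lem_HW} and Eq.~\eqref{eq_vol}.

For Part 2, note that $f_d(d)=2\lHME-d(H-d)$.
By Lemma~\ref{lem_pos}, $W_0$ has a positive factorization $AB$ of inner dimension $H_*$ with $r=\rank W_0\leq b=\rank B\leq d$.
If $H\leq M$, Lemma~\ref{lem_int} gives
\[
2\lambda\leq f_r(b)\leq f_b(b)=HN+b(M-H)\leq f_d(d).
\]
If $H>M$, take instead $B=I+\tau J\in\R^{N\times N}$ and $A=W_0B^{-1}$, which are positive for small $\tau>0$.
Then $2\lambda\leq f_r(N)=MN\leq f_d(d)$.

Now let $M-N\geq H_*$, and return to the factorization of inner dimension $H_*$.
The convex quadratic $f_b$ has its vertex at $(H+b+N-M)/2\leq b+H-H_*$.
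So the minimum defining $\lMF(M,N,H,b)$ is attained at a $\beta$ allowed in Lemma~\ref{lem_int}, and
\[
2\lambda\leq f_r(\beta)\leq f_b(\beta)=2\lMF(M,N,H,b)\leq2\lMF(M,N,H,d).
\]
The last inequality holds because raising the rank in Eq.~\eqref{eq_MF} increases the function and shrinks the range.

For Part 3 with $H<H_*$, Lemma~\ref{lem_upper} gives $\lambda(W_*)\geq\lHW$, and Part 1 gives the matching bound on all of $\mathcal W_d$.
For $H\geq H_*$, Theorem~\ref{thm_AW} gives $\lambda(W_*)\geq\lMF(M,N,H,d)$, and Part 2 gives the matching bound.
\end{proof}

It remains to prove the corollaries.

\begin{proof}[{\bf Proof of Corollary~\ref{cor_gen}}]
Combine Eqs.~\eqref{eq_asymp} and~\eqref{eq_main}.
At $H=H_*$ the minimum in Eq.~\eqref{eq_MF} is at $\beta=d$.
Hence $2\lambda(W_*)$ changes by $N-d(H_*-1)$ between $H_*-1$ and $H_*$.
Finally, $N_*=k\binom dk<d(H_*-1)$ because $2\leq k<d$.
\end{proof}

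\begin{proof}[{\bf Proof of Corollary~\ref{cor_unif}}]
Put $I_t(W_0)=-\log\iint e^{-t\Phi}\varphi\,dUdV$, which is continuous in $W_0$.
With a standard normal matrix $\xi$,
\[
F_n-nS_n=-\log\iint\exp\left(-\frac n2\Phi+\sqrt n\,\langle\xi,UV-W_0\rangle\right)\varphi\,dUdV .
\]
Since $\sqrt n\,|\langle\xi,UV-W_0\rangle|\leq n\Phi/4+\lVert\xi\rVert^2$, we get
\begin{align}
I_{n/4}(W_0)-MN\leq\mathcal R_n(W_0)\leq I_n(W_0)+MN\leq-\log v(n^{-1/2})+C,\label{eq_sandwich}
\end{align}
with $C$ independent of $W_0$.

Let $H<H_*$.
Lemma~\ref{lem_HW} gives the upper bound on $\sup_{\mathcal D}\mathcal R_n$.
For small $\tau>0$, the matrices $(U_*+\tau J)(V_*+\tau J)$ have rank $d$, belong to $\mathcal D$, and tend to $W_*$ as $\tau\to0$.
By continuity and Lemma~\ref{lem_upper},
\[
\sup_{\mathcal D}\mathcal R_n\geq I_{n/4}(W_*)-MN\geq\lHW\log n-C .
\]
The claim on $G_n$ follows by summing $\mathcal R_{n+1}-\mathcal R_n=\E[G_n]$.

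Let $H\geq H_*$.
By Eq.~\eqref{eq_sandwich}, it suffices to prove $v(\eps)\geq c\eps^{2\lHME}$ uniformly on $\mathcal D$.
As in Lemma~\ref{lem_HW}, each further component costs a factor $c\eps^N$, so we may take $H=H_*\leq M$.
Consider the non-negative pairs $(U_0,V_0)$ of inner dimension $d$ with entries at most $\sqrt3$ whose product has entries in $[\eta^2,3]$.
They form a compact set, and their products cover $\mathcal D$.
It is thus enough to treat all $W_0=U_1V_1$ with $(U_1,V_1)$ close to one such pair.

Take $A$ and $G$ from Lemma~\ref{lem_pos} for $(U_0,V_0)$, rescaled so that $(A,GV_0)$ is interior to $\Theta$.
Let $\widetilde V$ be obtained from $V_1$ by raising to $\eps$ the singular values below $\eps$.
Its singular values $\sigma_1,\ldots,\sigma_d$ lie in $[\eps,C]$.
Let the rows of $E$ be an orthonormal basis of the orthogonal complement of its row space.
The matrices $V=G'\widetilde V+YE$, with $G'$ in a small fixed ball around $G$ and $\lVert Y\rVert\leq\eps$, fill a volume of at least $c\eps^{H(N-d)}\prod_i\sigma_i^H$.
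Since $G$ has rank $d$ and $AG=U_0$, for each such $G'$ the matrices $U$ near $A$ with $\lVert(UG'-U_1)\widetilde V\rVert\leq c\eps$ fill a volume of at least $c\prod_i(\eps/\sigma_i)^M$.
All these pairs lie in $\Theta$ and satisfy $\lVert UV-U_1V_1\rVert\leq C\eps$.
Because $M\geq H$, we conclude that $v(C\eps)\geq c\eps^{dM+H(N-d)}\geq c\eps^{2\lHME}$.
\end{proof}

\section{Discussion}\label{sec_discuss}

\subsection{Tightness of the known bounds}

For $H<H_*$, the RLCT of $W_*$ exceeds $\lHME$ by $d(d-1)/2$.
This is the whole gain made in~\cite{HW2,HME} over~\cite{HW1}.
By Lemmas~\ref{lem_HW} and~\ref{lem_upper}, the pole is simple in this range.
There is no conflict with the theorem of~\cite{HME}, since $W_*$ is only a limit of matrices in $\mathcal W_d^\circ$.

As an example, take $d=4$, $N=12$ and $M\geq1580$, so that $H_*=7$.
The table lists $2\lambda-4M$ for each of four choices of $\lambda$.
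\begin{center}
\begin{tabular}{c|ccc|cc}
$H$ & 4 & 5 & 6 & 7 & 8\\ \hline
$\lHW$ & 44 & 56 & 68 & 80 & 92\\
$\lHME$ & 32 & 44 & 56 & 68 & 80\\
$\lMF$ & 32 & 40 & 48 & 56 & 64\\ \hline
$\max_{\mathcal W_4}\lambda$ & \bf 44 & \bf 56 & \bf 68 & \bf 56 & \bf 64
\end{tabular}
\end{center}

\subsection{Size assumptions on the true matrix}

We have not optimized the constants in Eq.~\eqref{eq_shape}.
Some lower bound on $M-N$ is, however, necessary.
The number $H_*$ has order $2^d/\sqrt d$, whereas square matrices need fewer components.

\begin{prop}\label{prop_square}
There is an absolute constant $C_0$ such that, if $M=N$ and $H\geq C_02^d/d$, every $W_0\in\mathcal W_d$ satisfies $\lambda\leq\lHME$.
\end{prop}

The proof subtracts a multiple of $J$, as in~\cite{Hrubes}, and uses a grouping argument in the manner of Lupanov; compare~\cite[Proposition 7]{HT}.

\begin{proof}[{\bf Proof of Proposition~\ref{prop_square}}]
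If $W_0$ has a positive factorization of inner dimension at most $H$, then $r\leq b\leq H$ in Lemma~\ref{lem_int}, and
\[
2\lambda\leq f_r(b)=(H+r)N-b(H+r-b)\leq HN+r(N-H)\leq HN+d(N-d)=2\lHME .
\]
It remains to find a positive factorization of inner dimension $O(2^d/d)$.

Choose $l$ with $d/4<2^l\leq d/2$.
Split a non-negative factorization as $W_0=U_1V_1+U_2V_2$, with inner dimensions $d_1=d-l$ and $d_2=l$.
Let $\overline U_i$ and $X_i$ be the $0/1$ matrices with the same supports as $U_i$ and $U_iV_i$.
For small $\tau>0$, both terms of
\[
U_iV_i-\tau^2X_i=(U_i-\tau\overline U_i)V_i+\tau(\overline U_iV_i-\tau X_i)
\]
are non-negative, and the second has at most $2^{d_i}$ distinct rows.
So the left-hand side has non-negative rank at most $d_i+2^{d_i}$.

The matrix $X=X_1+X_2-J$ is non-negative because $W_0$ is positive.
Each row index determines a pair $(T_1,T_2)$ of supports in $U_1$ and $U_2$, and the row of $X_i$ depends only on $T_i$.
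Group the sets $T_1$ according to the family of sets $T_2$ that occur with them.
There are at most $2^{2^l}$ groups, and in each group the pairs that occur form a product $\mathcal A\times\mathcal B$.
Within one group and one column, $X_1$ or $X_2$ is therefore identically $1$, so that $X$ agrees with $X_2$ or with $X_1$.
Hence the rows of $X$ in this group form a matrix of non-negative rank at most $\#\mathcal A+\#\mathcal B$.
The sum over all groups is at most $2^{d-l}+2^l2^{2^l}$.

Altogether, $W_0-\tau^2J=A'B'$ with non-negative factors of inner dimension $O(2^d/d)$.
For small $\tau'>0$, write $W_0=(A'+\tau'J)B'+(\tau^2J-\tau'JB')$.
The last term has equal, positive rows.
With one more component we thus have $W_0=AB$, where $A$ is positive and $B$ is non-negative without zero columns.
Then $A(I+\tau''J)^{-1}$ and $(I+\tau''J)B$ are positive for small $\tau''>0$.
\end{proof}

\subsection{Relation to the conjecture on the RLCT of NMF}

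The first part of Conjecture V.1 in~\cite{HW2}, as restated in~\cite{HME}, asserts that $\lambda=\lMF(M,N,H,d)$ when the rank and the non-negative rank both equal $d$.
It was posed for positive true factors.
In that setting it follows from Theorem~\ref{thm_AW} and Lemma~\ref{lem_int} with $H'=b=r=d$.
The Main Theorem shows that equality of the two ranks is not what makes it true.
Under Eq.~\eqref{eq_shape}, the same assertion for all positive matrices holds exactly when $H\geq H_*$.
For smaller $H$ it fails at $W_*$ by
\[
\lambda(W_*)-\lMF(M,N,H,d)=\frac{d(H-1)}{2}.
\]
The cost of the sign constraints thus grows with each redundant component, becomes exponential in $d$, and then drops to zero in a single step.

\section{Conclusion}\label{sec_conc}

We determined the largest RLCT of NMF over positive matrices of a given non-negative rank, for every inner dimension and all sizes satisfying Eq.~\eqref{eq_shape}.
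The bound of~\cite{HME} extends to all positive matrices, and holds uniformly for the free energy on $\mathcal D$, exactly from $H=\binom{d}{\lceil d/2\rceil}+\lceil d/2\rceil-1$ onward.
Two cases remain open: the exact threshold for nearly square matrices, which for $M=N$ and large $d$ is smaller by Proposition~\ref{prop_square}, and the worst case under gamma priors whose shape parameters differ from one.

\end{document}
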